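# Sharp Step Sizes and Rates for Gradient Tracking with Flexible Communication and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient tracking framework of Berahas, Bollapragada and Gupta uses four communication matrices and any number of communication and computation steps per iteration. It is known to converge linearly for sufficiently small step sizes. We determine its worst-case iteration complexity up to absolute constants. The spectral gaps $p_1$ and $p_3$ of the networks that carry the decision variable and the tracker limit the step size through their geometric mean, where the earlier analysis has their product. For the usual communication strategies with positive semidefinite weights, the complexity per digit of accuracy is $\Theta(\kappa/\sqrt{p_1p_3}+1/p_1+1/p_3)$, where $\kappa$ is the condition number. General strategies add two terms, one due to negative eigenvalues and one due to a mismatch between the two tracker matrices. We prove that every term is necessary and identify the leading constant in the step size threshold. The matrices need not commute, and the local functions need not be convex.

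## 1 Introduction

Suppose that $n\ge2$ nodes of a network cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where node $i$ can evaluate only $\nabla f_i$ and can exchange vectors only with its neighbors. In a gradient tracking method, each node keeps a copy of the decision variable and an estimate of the average gradient. Berahas, Bollapragada and Gupta [1] placed these methods in a single framework, GTA. It has four communication matrices $W_1,\dots,W_4$ and takes $n_c$ communication steps and $n_g$ gradient steps per iteration.

Let $\beta_i=\|W_i-1_n1_n^T/n\|$, let each $f_i$ be $L$-smooth, let $f$ be $\mu$-strongly convex, and set $\kappa=L/\mu$. The main theorem of [1, Section 3.2] gives linear convergence when $\beta_1,\beta_3<1$, a certain $3\times3$ matrix is irreducible, and the step size $\alpha$ is below an explicit bound. That bound implies

$$\alpha n_gL\le\frac{(1-\beta_1^{n_c})(1-\beta_3^{n_c})}{16\,\omega\, n_g},\qquad \omega:=\beta_4^{n_c}\,\frac{(n_g-1)\beta_1^{n_c}+\beta_2^{n_c}}{n_g}\le1, \tag{1}$$

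since its last term is at most $b_3/b_2$ in the notation used there. For $n_g>1$ it also implies $\alpha n_gL<1/\kappa$, and the rate is left as a spectral radius. This paper determines how large the step size can be and how fast the method then converges.

### 1.1 Literature Review

GTA contains DIGing [2], NEXT [3] and Aug-DGM [4]. Refined analyses of these methods concern a single mixing matrix, with $\beta_1=\beta_3=\beta$. Write $p$ and $q$ for the distances of its nontrivial spectrum from $1$ and $-1$. Complexities below omit logarithmic factors.

Suppose first that $n_g=1$ and every $f_i$ is strongly convex. Koloskova, Lin and Stich [5] obtain the complexity $\kappa/(q\min\{p,q\})$. They remark that their proof can accommodate two matrices or local steps, but state no bounds for those cases. Alghunaim et al. [6] obtain $\kappa+(1-\beta)^{-2}$ for the adapt-then-combine form. Tian, Chai and Xu [7] give exact worst-case rates for DIGing and Aug-DGM in terms of $\beta$. Alghunaim, Cai and Sayed [8] show that the two ends of the spectrum contribute additively to the noise term of stochastic gradient tracking.

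Local steps are studied in [9–13]. Huang and Xu [11] need $\kappa/(1-\beta^{n_c})^2$ iterations when every $f_i$ is strongly convex. The closest result under the assumptions of [1] is due to Wu, Li and Sun [12]. For Aug-DGM with local steps and second-order heterogeneity $\delta$, they obtain

$$\frac{\kappa}{n_g}+\frac{\delta+\mu}{\mu(1-\beta)}+\frac{\beta(L+\delta)}{\mu(1-\beta)^2}.$$

This is of order $\kappa/(1-\beta)^2$ for $\beta\ge1/2$. When both $\beta$ and $\delta/L$ are small, it captures a benefit of similar data that we do not study. Wang and Wang [13] compute the worst-case effect of local steps in DIGing by performance estimation.

Our proofs use several existing ideas. Small-gain arguments in exponentially weighted norms were applied to gradient tracking in [2]. Frequency-domain bounds on gradient increments appear in [7], as does the polynomial (16) below for one matrix and $n_g=1$. The form of the descent inequality in Lemma 3 is from [14].

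### 1.2 Contributions

1. We prove an explicit linear rate for arbitrary $W_1,\dots,W_4$, $n_c$ and $n_g$ (Theorem 6 and Corollary 7). The step size is independent of $\mu$ and scales as $1/n_g$. We drop irreducibility and weaken strong convexity to the Polyak–Łojasiewicz inequality. In the notation of Section 2, the complexity is
$$O\left(\kappa\Big(\frac1{\sqrt{p_1p_3}}+\frac1{q_1q_3}+\nu\,\mathbb 1_{\{n_g>1\}}\Big)+\frac1{p_1}+\frac1{p_3}\right).$$
For the three standard methods this is $O(\kappa/p+\kappa/q^2)$. With positive semidefinite weights and $\beta\ge 1/2$, it improves the bound of [12] by a factor of order $1/(1-\beta)$.
2. We prove a matching lower bound that holds for every constant step size (Theorem 8).
3. We show that the step size threshold is $\alpha n_gL=(1+O(p_1+p_3))\sqrt{p_1p_3}$, uniformly in $n_g$, on a class of networks that includes cycles (Corollary 10).

### 1.3 Notation

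Bold letters denote vectors in $\mathbb R^{nd}$ with one block per node, and $\nabla\mathbf f(\mathbf x)$ has blocks $\nabla f_i(x_i)$. Let $J=(1_n1_n^T/n)\otimes I_d$ and $\Pi=I-J$, and write $\bar{\mathbf v}=J\mathbf v$ and $\tilde{\mathbf v}=\Pi\mathbf v$. The common block of $\bar{\mathbf x}$ is $\bar x$. Norms are Euclidean or spectral. For a sequence $\mathbf s$, we put $(\Delta\mathbf s)_k=\mathbf s_{k+1}-\mathbf s_k$. The constant $C$ and all constants hidden in $O(\cdot)$ are absolute.

### 1.4 Paper Organization

Section 2 recalls the algorithm and defines the network parameters. Section 3 proves the upper and lower bounds. Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Gradient Tracking Algorithmic Framework

The matrices $W_1,\dots,W_4$ are symmetric and doubly stochastic, have positive diagonals, and are supported on the network. We assume $\beta_1,\beta_3<1$ and put $V_i=W_i^{n_c}\otimes I_d$.

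**Algorithm GTA [1].** Choose $\mathbf x_{0,1}$ and set $\mathbf y_{0,1}=\nabla\mathbf f(\mathbf x_{0,1})$. In iteration $k\ge0$, first compute, for $j=1,\dots,n_g-1$,

$$\mathbf x_{k,j+1}=\mathbf x_{k,j}-\alpha\mathbf y_{k,j},\qquad \mathbf y_{k,j+1}=\mathbf y_{k,j}+\nabla\mathbf f(\mathbf x_{k,j+1})-\nabla\mathbf f(\mathbf x_{k,j}).$$

Then set

$$\mathbf x_{k+1,1}=V_1\mathbf x_{k,n_g}-\alpha V_2\mathbf y_{k,n_g},\qquad \mathbf y_{k+1,1}=V_3\mathbf y_{k,n_g}+V_4\big(\nabla\mathbf f(\mathbf x_{k+1,1})-\nabla\mathbf f(\mathbf x_{k,n_g})\big).$$

The three standard methods have $W_1=W_3=W$. DIGing, NEXT and Aug-DGM correspond to $(W_2,W_4)=(I,I)$, $(W,I)$ and $(W,W)$, respectively.

In the following definitions, all matrices are restricted to the range of $\Pi$. For $i\in\{1,3\}$, let

$$p_i=\min\{\tfrac12,\,1-\lambda_{\max}(V_i)\},\qquad q_i=\min\{\tfrac12,\,1+\lambda_{\min}(V_i)\},$$

and set

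$$P=p_1p_3,\qquad Q=q_1q_3,\qquad \gamma=\min\{p_1,p_3,q_1,q_3\},\qquad \nu=\|(I-V_3)^{-1}(V_3-V_4)\|.$$

**Remark.** These parameters simplify in common cases.

- **Negative eigenvalues.** If $n_c$ is even, or if $W_1$ and $W_3$ are positive semidefinite, then $Q=1/4$.
- **Mismatch.** We have $\nu=0$ if $W_4=W_3$, and $\nu=1$ if $W_4=I$. In all cases $\nu\le2/p_3$.

## 3 Convergence Analysis

We first prove four lemmas that hold for all $n_c$ and $n_g$. Subsection 3.1 then treats $n_g=1$, Subsection 3.2 treats general $n_g$, and Subsection 3.3 proves the lower bounds.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. The function $f$ has a finite minimum $f^*$, and there is $\mu\in(0,L]$ such that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

The last inequality holds whenever $f$ is $\mu$-strongly convex. Write $\mathbf x_k=\mathbf x_{k,1}$ and $\mathbf y_k=\mathbf y_{k,1}$, and define

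$$h=\alpha n_g,\qquad \tau=\alpha n_gL,\qquad \sigma=\alpha(n_g-1)L,$$

$$F_k=n(f(\bar x_k)-f^*),\qquad E_k=\sqrt{2LF_k}+L\|\tilde{\mathbf x}_k\|+\|\tilde{\mathbf y}_k\|.$$

Under strong convexity, $\sqrt{2LF_k}\ge\sqrt{nL\mu}\,\|\bar x_k-x^*\|$. Thus $E_k$ controls all three errors considered in [1].

The first lemma treats the inner loop as a perturbation of one step of length $h$.

**Lemma 1.** Suppose Assumption 1 holds and $\tau\le1$. Let $V=((n_g-1)V_1+V_2)/n_g$ and $\mathbf u_k=\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)$. Then

$$\mathbf x_{k+1}=V_1\mathbf x_k-h(V\mathbf y_k+\mathbf e_k),\qquad \mathbf y_{k+1}=V_3\mathbf y_k+V_4\mathbf u_k+(V_3-V_4)\mathbf d_k, \tag{2}$$

where $\|\mathbf e_k\|\le\sigma\|\mathbf y_k\|$ and $\|\mathbf d_k\|\le2\sigma\|\mathbf y_k\|$. Moreover, $\bar{\mathbf y}_k=J\nabla\mathbf f(\mathbf x_k)$.

*Proof.* Let $\mathbf d_{k,j}=\nabla\mathbf f(\mathbf x_{k,j})-\nabla\mathbf f(\mathbf x_k)$, so that $\mathbf y_{k,j}=\mathbf y_k+\mathbf d_{k,j}$. Smoothness gives $\|\mathbf d_{k,j+1}\|\le(1+\alpha L)\|\mathbf d_{k,j}\|+\alpha L\|\mathbf y_k\|$. Since $e^t-1\le2t$ on $[0,1]$,

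$$\|\mathbf d_{k,j}\|\le\big((1+\alpha L)^{j-1}-1\big)\|\mathbf y_k\|\le2\alpha L(j-1)\|\mathbf y_k\|.$$

Substitution in the algorithm gives (2) and the two bounds, with $\mathbf d_k=\mathbf d_{k,n_g}$ and $\mathbf e_k=(V_1\sum_{j<n_g}\mathbf d_{k,j}+V_2\mathbf d_k)/n_g$. Since $JV_i=J$, we have $\bar{\mathbf y}_{k+1}=\bar{\mathbf y}_k+J\mathbf u_k$, which proves the last claim. ∎

For $i\in\{1,3\}$, let $R_i=R_i(z)=(zI-V_i)^{-1}$ on the complexified range of $\Pi$.

**Lemma 2.** Let $0<\eta\le1/10$ and $\sqrt{1-\eta\gamma}\le\rho<1$. Let $|z|=\rho$ and $r=|z-1|$. For $i\in\{1,3\}$, every eigenvalue $\lambda$ of $V_i$ on the range of $\Pi$ satisfies the following.

- (a) If $r\le1$, then $|z-\lambda|^2\ge(1-\eta)\max\{p_i^2+r^2/2,\ \tfrac34(1-\lambda)^2\}$.
- (b) If $r>1$ or $\lambda<0$, then $|z-\lambda|\ge(1-\eta)q_i$.
- (c) If $\lambda\ge0$, then $|z-\lambda|^2\ge(1-\eta)\max\{(1-\lambda)^2,\ r^2/4\}$.

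*Proof.* We use the identity $|z-\lambda|^2=(1-\lambda)(\rho^2-\lambda)+\lambda r^2$.

Let $\lambda\ge0$. Since $1-\lambda\ge\gamma$, we get $|z-\lambda|^2\ge(1-\eta)\phi$, where $\phi=(1-\lambda)^2+\lambda r^2$. From $r\le2$ it follows that $\phi\ge r^2(1+\lambda)^2/4$, which proves (c). If $r>1$, then $\phi\ge1-\lambda+\lambda^2\ge3/4$, which gives (b). If $r\le1$, then $\phi-r^2/2$ is at least $p_i^2$ for $\lambda\ge1/2$, and at least $(1-\lambda)^2+\lambda-1/2\ge1/4$ for $\lambda<1/2$. This gives (a).

Let $\lambda<0$. Then $|z-\lambda|\ge\rho^2-|\lambda|\ge(1-\eta)q_i$. If also $r\le1$, the identity gives

$$|z-\lambda|^2\ge\rho^2(1-\lambda)+\lambda^2\ge\rho^2(1-\lambda+\lambda^2)\ge(1-\eta)\max\{1,\tfrac34(1-\lambda)^2\},$$

which implies (a). ∎

Each $V_i$ is symmetric, so Lemma 2 yields operator bounds on $|z|=\rho$. Using $(p_1^2+r^2/2)(p_3^2+r^2/2)\ge(P+r^2/2)^2$, we obtain

$$\|R_1\|\|R_3\|\le\begin{cases}\dfrac1{(1-\eta)(P+r^2/2)},&r\le1,\\[2mm] \dfrac5{4Q},&r>1.\end{cases} \tag{3}$$

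Using also $\|R_3(V_3-V_4)\|\le\min\{\nu\|R_3(I-V_3)\|,\,2\|R_3\|\}$, we obtain

$$\|R_i\|\le\frac{5}{4\min\{p_i,q_i\}},\qquad r\|R_i\|\le\frac5{2q_i},\qquad \|R_1\|\|R_3(V_3-V_4)\|\le\frac{3\nu}{2p_1}+\frac5{2Q}. \tag{4}$$

Finally, write $\Pi=\Pi_++\Pi_-$, where $\Pi_+$ and $\Pi_-$ are the spectral projections for the nonnegative and negative eigenvalues of $V_3$. Then

$$\|\Pi_+R_3\|\le\frac5{4p_3},\quad r\|\Pi_+R_3\|\le\frac52,\quad \|\Pi_+R_3(V_3-V_4)\|\le\frac{5\nu}4,\quad \|\Pi_-R_3\|\le\frac5{4q_3}. \tag{5}$$

Fix a horizon $T$. For a sequence $\mathbf s$, define

$$\|\mathbf s\|_\rho^2=\sum_{k=0}^T\rho^{-2k}\|\mathbf s_k\|^2,\qquad \mathbf s(z)=\sum_{k\ge0}\mathbf s_kz^{-k},$$

where the second expression is a formal series. If $\mathbf s(z)=G(z)\mathbf t(z)$ and $G$ is analytic on $|z|\ge\rho$, including at infinity, then

$$\|\mathbf s\|_\rho\le\sup_{|z|=\rho}\|G(z)\|\;\|\mathbf t\|_\rho. \tag{6}$$

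Indeed, truncating $\mathbf t$ after time $T$ does not change $\mathbf s_0,\dots,\mathbf s_T$, and Parseval's identity then applies.

**Lemma 3.** Suppose Assumption 1 holds, $\tau<1$ and $\sqrt{1-h\mu}\le\rho<1$. Let $\mathbf w_k=\bar{\mathbf y}_k+J\mathbf e_k$, so that $\Delta\bar{\mathbf x}=-h\mathbf w$. Then

$$\frac2h\rho^{-2T}F_{T+1}+(1-\tau)\|\mathbf w\|_\rho^2\le\frac2hF_0+\big(L\|\tilde{\mathbf x}\|_\rho+\sigma\|\mathbf y\|_\rho\big)^2.$$

*Proof.* Let $\mathbf a_k=J\nabla\mathbf f(\bar{\mathbf x}_k)$. Assumption 1 and Lemma 1 give $\|\mathbf a_k\|^2\ge2\mu F_k$ and $\|\mathbf w_k-\mathbf a_k\|\le L\|\tilde{\mathbf x}_k\|+\sigma\|\mathbf y_k\|$. By smoothness,

$$\begin{aligned}F_{k+1}&\le F_k-h\langle\mathbf a_k,\mathbf w_k\rangle+\tfrac{h\tau}2\|\mathbf w_k\|^2\\&=F_k-\tfrac h2\|\mathbf a_k\|^2-\tfrac h2(1-\tau)\|\mathbf w_k\|^2+\tfrac h2\|\mathbf w_k-\mathbf a_k\|^2.\end{aligned}$$

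The first two terms in the last line sum to at most $\rho^2F_k$. Multiply by $2\rho^{-2k}/h$ and sum over $k\le T$. ∎

Our basic step size condition is that $\tau<1$ and, for some $\varepsilon>0$,

$$\theta:=\max\Big\{\tau\sqrt{\frac\omega P},\ \frac{3\omega\tau}Q\Big\}\le\sqrt{1-\tau}-\varepsilon, \tag{7}$$

with $\omega$ as in (1). Under (7), we fix

$$\eta=\frac\varepsilon{10},\qquad \rho=\sqrt{1-\min\{\alpha n_g\mu,\ \varepsilon\gamma/10\}},\qquad B=\frac{E_0}{\gamma^2\sqrt\tau}. \tag{8}$$

We now split the consensus error into two parts. The effect of the first part on the gradients is bounded through its increments, and that of the second through its size. Define $\mathbf x'_0=\mathbf y'_0=0$ and

$$\mathbf x'_{k+1}=V_1\mathbf x'_k-hV\mathbf y'_k,\qquad \mathbf y'_{k+1}=V_3\mathbf y'_k+V_4\Pi\mathbf m_k,$$

where $\mathbf v_k=\bar{\mathbf x}_k+\mathbf x'_k$ and $\mathbf m_k=\nabla\mathbf f(\mathbf v_{k+1})-\nabla\mathbf f(\mathbf v_k)$. This recursion is explicit, and $\mathbf x'_k,\mathbf y'_k$ lie in the range of $\Pi$. Put

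$$\mathbf x''_k=\tilde{\mathbf x}_k-\mathbf x'_k,\qquad \mathbf s_k=\nabla\mathbf f(\mathbf x_k)-\nabla\mathbf f(\mathbf v_k),$$

$$S=\|\Delta\mathbf v\|_\rho/h,\qquad X=L\|\mathbf x''\|_\rho,\qquad Y=\|\mathbf y\|_\rho.$$

These three numbers are finite because $T$ is finite. By smoothness and orthogonality,

$$\mathbf u=\mathbf m+\Delta\mathbf s,\qquad \|\mathbf m\|_\rho\le\tau S,\qquad \|\mathbf s\|_\rho\le X,\qquad S^2=\|\mathbf w\|_\rho^2+\|\Delta\mathbf x'\|_\rho^2/h^2. \tag{9}$$

**Lemma 4.** Suppose Assumption 1 and (7) hold. Then, for every $T$,

$$\tfrac89\varepsilon S\le X+\sigma Y+B, \tag{10}$$

$$X\le18\tau\sigma\Big(\frac{1+\nu}{p_1}+\frac2Q\Big)Y+O(B), \tag{11}$$

$$\rho^{-T}E_T=O\big(\gamma^{-1}(S+X+\sigma Y+B)\big). \tag{12}$$

*Proof.* We first bound $N=(L^2\|\mathbf x'\|_\rho^2+\|\Delta\mathbf x'\|_\rho^2/h^2)^{1/2}$. We have $\mathbf x'(z)=-hR_1VR_3V_4\Pi\,\mathbf m(z)$, and $\|V\|\|V_4\|\le\omega$ on the range of $\Pi$. Applying (6) to the pair $(L\mathbf x',\Delta\mathbf x'/h)$ gives

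$$N\le S\,\sup_{|z|=\rho}\ \omega\tau\sqrt{\tau^2+r^2}\,\|R_1\|\|R_3\|.$$

Since $\omega\tau^2\le\theta^2P$ and $\theta,\omega\le1$,

$$\omega^2\tau^2(\tau^2+r^2)\le\theta^2P(P+r^2)\le\theta^2(P+r^2/2)^2.$$

By (3), the expression under the supremum is therefore at most $\theta/(1-\eta)$ for $r\le1$. For $r>1$ it is at most $5\sqrt5\,\omega\tau/(4Q)\le\theta$. Hence $N\le(\theta+\varepsilon/9)S\le S$.

Next, $\sqrt{2F_0/h}\le B$, so Lemma 3 and (9) give

$$(1-\tau)S^2\le\big(L\|\mathbf x'\|_\rho+X+\sigma Y+B\big)^2+\|\Delta\mathbf x'\|_\rho^2/h^2\le(N+X+\sigma Y+B)^2.$$

Together with (7), this proves (10).

For (11), we write the projection of (2) in series form:

$$\begin{aligned}\tilde{\mathbf x}(z)&=R_1\big(z\tilde{\mathbf x}_0-hV\tilde{\mathbf y}(z)-h\Pi\mathbf e(z)\big),\\ \tilde{\mathbf y}(z)&=R_3\big(z\tilde{\mathbf y}_0+V_4\Pi\mathbf u(z)+(V_3-V_4)\mathbf d(z)\big),\\ \mathbf u(z)&=\mathbf m(z)+(z-1)\mathbf s(z)-z\mathbf s_0.\end{aligned} \tag{13}$$

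Subtracting $\mathbf x'(z)$ yields

$$\begin{aligned}L\mathbf x''(z)={}&-\tau R_1VR_3\big((z-1)V_4\Pi\mathbf s(z)+(V_3-V_4)\mathbf d(z)\big)-\tau R_1\Pi\mathbf e(z)\\&+zR_1L\tilde{\mathbf x}_0-\tau zR_1VR_3(\tilde{\mathbf y}_0-V_4\Pi\mathbf s_0).\end{aligned}$$

Since $\|\mathbf s_0\|\le E_0$, the second line has weighted norm $O(E_0/\gamma^2)=O(B)$. By (3) and $P+r^2/2\ge r\sqrt{2P}$, the coefficient of $\mathbf s(z)$ has norm at most

$$\max\Big\{\frac{\omega\tau}{(1-\eta)\sqrt{2P}},\ \frac{5\omega\tau}{2Q}\Big\}\le\frac56.$$

Lemma 1, (4) and $1/q_1\le1/(2Q)$ now give

$$X\le\frac56X+\tau\sigma\Big(\frac{3(1+\nu)}{p_1}+\frac6Q\Big)Y+O(B),$$

which is (11).

Finally, $L\|\tilde{\mathbf x}\|_\rho\le N+X\le S+X$. By (13) and (4),

$$\|\tilde{\mathbf y}\|_\rho\le\frac5{4\gamma}(\tau S+2X+4\sigma Y)+O(B).$$

For $T\ge1$, Lemma 3 with horizon $T-1$ gives $\sqrt{2LF_T}\le\rho^{T-1}(S+X+\sigma Y+B)$. These three bounds and $\rho^2\ge0.95$ prove (12), which is immediate for $T=0$. ∎

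### 3.1 GTA with multiple communication ($n_c\ge1$, $n_g=1$)

Without an inner loop, Lemma 4 is all that is needed.

**Theorem 5.** Suppose Assumption 1 and (7) hold and $n_g=1$. Then, with $\rho$ as in (8),

$$E_k\le\frac{C}{\varepsilon\gamma^3\sqrt\tau}\,\rho^kE_0\qquad\text{for all }k\ge0. \tag{14}$$

*Proof.* Here $\sigma=0$. Thus (11) gives $X=O(B)$, and (10) gives $S=O(B/\varepsilon)$. Apply (12) with $T=k$. ∎

### 3.2 GTA with multiple communication and computation ($n_c\ge1$, $n_g\ge1$)

When $\sigma>0$, we must also bound $Y$. We use different estimates on the two spectral subspaces of $V_3$. This keeps the gaps at $1$ and $-1$ from multiplying each other in the step size condition.

**Theorem 6.** Suppose Assumption 1 and (7) hold, and

$$\tau\le\frac Q{36},\qquad \sigma\nu\le\frac1{15},\qquad \sigma\Big(1+\frac\tau{p_3}\Big)\Big(1+\frac{9\tau(1+\nu)}{p_1}\Big)\le\frac\varepsilon{30}. \tag{15}$$

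Then (14) holds.

*Proof.* Let $\Lambda=2\sigma(1+9\tau(1+\nu)/p_1)$. By (11) and (15),

$$X+\sigma Y\le\Lambda Y+O(B),\qquad \Lambda\Big(1+\frac\tau{p_3}\Big)\le\frac\varepsilon{15}.$$

We bound the three parts of $\mathbf y=\bar{\mathbf y}+\Pi_+\mathbf y+\Pi_-\mathbf y$. Since $\bar{\mathbf y}=\mathbf w-J\mathbf e$,

$$\|\bar{\mathbf y}\|_\rho\le S+\sigma Y.$$

For the second part, substitute the third line of (13) into the second and use (5):

$$\|\Pi_+\mathbf y\|_\rho\le\frac{5\tau}{4p_3}S+\frac52X+\frac52\sigma\nu Y+O(B).$$

For the third part, we bound $\mathbf u$ directly. By (13), the series of $\Delta\tilde{\mathbf x}$ is

$$-h(z-1)R_1\big(V\tilde{\mathbf y}(z)+\Pi\mathbf e(z)\big)+zR_1(V_1-I)\tilde{\mathbf x}_0.$$

Hence (4) gives

$$\|\mathbf u\|_\rho\le L\|\Delta\mathbf x\|_\rho\le\tau S+\frac{5\tau(1+\sigma)}{2q_1}Y+O(E_0/\gamma).$$

Using (5), $\sigma\le\tau\le1/144$ and $1/q_3\le1/(2Q)$, we obtain

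$$\|\Pi_-\mathbf y\|_\rho\le\frac5{4q_3}\big(\|\mathbf u\|_\rho+4\sigma Y+E_0\big)\le\frac S4+\frac{6\tau}QY+O(B).$$

Adding the three bounds gives

$$Y\le\frac54\Big(1+\frac\tau{p_3}\Big)S+\Big(\frac52\Lambda+\frac52\sigma\nu+\frac{6\tau}Q\Big)Y+O(B).$$

Each of the three coefficients of $Y$ on the right is at most $1/6$. Therefore $Y\le\frac52(1+\tau/p_3)S+O(B)$, and so $X+\sigma Y\le\varepsilon S/6+O(B)$. Now (10) gives $S=O(B/\varepsilon)$, and (12) completes the proof. ∎

To state the resulting complexity, define

$$\tau_0=\begin{cases}\min\{\sqrt{p_1p_3},\ q_1q_3\},&n_g=1,\\ \min\{\sqrt{p_1p_3},\ q_1q_3,\ 1/\nu\},&n_g>1,\end{cases}\qquad \Gamma=\max\Big\{\frac\kappa{\tau_0},\ \frac1{p_1},\ \frac1{p_3}\Big\},$$

with $1/0=\infty$.

**Corollary 7.** Under Assumption 1, GTA converges linearly whenever $0<\alpha\le\tau_0/(36n_gL)$. For $\alpha=\tau_0/(36n_gL)$,

$$E_k\le C\gamma^{-4}\Big(1-\frac1{72\,\Gamma}\Big)^kE_0\qquad\text{for all }k\ge0.$$

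*Proof.* Let $c=1/36$. We have $\tau\le c/4$ and $\theta\le3c$, so (7) holds with $\varepsilon=0.9$. The first two conditions in (15) are immediate. Since $\tau^2\le c^2P$, $\sigma\nu\le c$ and $(1+\nu)p_3\le5/2$, the left side of the third is

$$\sigma+\frac{\sigma\tau}{p_3}+\frac{9\sigma\tau(1+\nu)}{p_1}+\frac{9\sigma(1+\nu)\tau^2}P\le\frac c4+\frac{c^2}2+\frac{45c^2}2+\frac{45c^3}4<0.03.$$

Thus Theorem 6 applies. Because $h\mu\le\tau\le q_i/72$, (8) gives $1-\rho\ge\frac12\min\{\tau/\kappa,\,0.09p_1,\,0.09p_3\}$. At $\tau=\tau_0/36$ this is at least $1/(72\Gamma)$. The prefactor follows from $\tau_0\ge\gamma^2$. ∎

### 3.3 Lower bounds

All examples below have the form $f_i(x)=\frac12x^TH_ix+c_i^Tx$, with $\sum_ic_i=0$, $\|H_i\|\le L$ and $\frac1n\sum_iH_i\succeq\mu I$. They therefore satisfy the assumptions of [1].

Let $\mathbf H=\operatorname{diag}(H_1,\dots,H_n)$. One iteration is a linear map of $(\mathbf x,\mathbf y)$ that does not depend on the $c_i$ and conserves $\bar{\mathbf y}-J\mathbf H\mathbf x$. Call a state *admissible* if this quantity is zero. Every admissible state is the initial state for some choice of the $c_i$, and $E_k$ is a norm of the state on the admissible subspace. Eigenvectors with eigenvalue different from $1$ are automatically admissible.

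For fixed matrices and fixed $n_c,n_g,L,\mu$, let $\rho_*(\alpha)$ be the supremum of $\limsup_kE_k^{1/k}$ over these problems and all initial points.

**Theorem 8.** Let $n_c,n_g\ge1$ and $\kappa\ge32$. Let $p_1,p_3,q_1,q_3\in(0,\frac12]$ and $0\le\nu\le1/(2p_3)$, with $q_1=q_3=\frac12$ if $n_c$ is even. There are communication matrices on $16$ nodes with exactly these parameters such that

$$\rho_*(\alpha)\ge1-\frac{128}\Gamma\qquad\text{for every }\alpha>0.$$

Since $\nu\le2/p_3$ always holds, the theorem covers the full range of $\nu$ up to a factor of four.

*Proof.* Let $M_m(\lambda)=\lambda I_m+(1-\lambda)1_m1_m^T/m$. For odd $n_c$, choose

$$\begin{aligned}W_1^{n_c}=W_2^{n_c}&=M_2(1-p_1)\otimes M_2(q_1-1)\otimes M_4(0),\\ W_3^{n_c}&=M_2(1-p_3)\otimes M_2(q_3-1)\otimes M_4(1-p_3),\\ W_4^{n_c}&=M_2(1-p_3)\otimes M_2(q_3-1)\otimes M_4(1-p_3-\nu p_3).\end{aligned}$$

For even $n_c$, replace the middle factors by $M_2(0)$. Since $M_m(\lambda)^k=M_m(\lambda^k)$, taking real $n_c$-th roots of the arguments defines symmetric, doubly stochastic matrices $W_i$ with positive entries. The eigenvalues of a Kronecker product are products of the eigenvalues of its factors, which gives the required $p_i$, $q_i$ and $\nu$. We use the common eigenvectors

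$$\xi^a=(1,-1)\otimes1_2\otimes1_4,\qquad \xi^b=1_2\otimes(1,-1)\otimes1_4,\qquad \xi^c=1_2\otimes1_2\otimes(1,-1,0,0).$$

Take $d=1$ and scale so that $L=1$. Write $p_-=\min\{p_1,p_3\}$ and $p_+=\max\{p_1,p_3\}$. We may assume $\rho_*=\rho_*(\alpha)<1$.

*Step 1: identical Hessians.* Let $H_i=m\in[\mu,1]$. The consensus direction has eigenvalue $(1-\alpha m)^{n_g}$. Taking $m=1$ shows that $\alpha<2$. Taking $m=\mu$ then gives $1-\rho_*\le\tau/\kappa$.

On $\xi^a$ or $\xi^b$, let $\lambda_1,\lambda_3$ be the eigenvalues of $V_1,V_3$. The iteration on the corresponding two-dimensional state space has characteristic polynomial

$$(z-\lambda_1)(z-\lambda_3)+\lambda_1\lambda_3\big(1-(1-\alpha m)^{n_g}\big)(z-1). \tag{16}$$

For $\xi^a$ and $m=\mu$, this is nonpositive at $z=1-p_-$. Hence $1-\rho_*\le p_-$.

Suppose $n_c$ is odd and $\tau\ge4Q$. Use $\xi^b$ and $m=\max\{\mu,4Q/\tau\}$. Then $\alpha m\le1$ and $1-(1-\alpha m)^{n_g}\ge1-e^{-4Q}\ge2Q$. Since $\lambda_1\lambda_3\ge1/4$, the polynomial (16) is nonpositive at $z=-1$, contradicting $\rho_*<1$. Thus $\tau<4Q$ for odd $n_c$.

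*Step 2: mismatch.* Let $n_g>1$. Set $H_i=-1/2$ on the support of $\xi^c$ and $H_i=1$ elsewhere, so that the average Hessian is $1/4$. Start from $(\mathbf x,\mathbf y)=(0,\xi^c)$. The inner loop multiplies $\mathbf y$ by $g=(1+\alpha/2)^{n_g-1}\ge1+\tau/4$. Communication then returns $\mathbf x$ to zero and gives

$$\mathbf y=\big(1-p_3+\nu p_3(g-1)\big)\xi^c.$$

Since $\rho_*<1$, we must have $\tau<4/\nu$.

*Step 3: the geometric mean.* We claim that

$$\tau<\max\{64\sqrt P,\ 384\mu(p_1+p_3)\}. \tag{17}$$

Suppose not. Let $\ell=1-\mu$ and $H_i=\mu+\ell\xi^a_i$. The span of $1_{16}$ and $\xi^a$ is invariant. In this basis, the Hessian and the communication matrices are

$$H=\begin{pmatrix}\mu&\ell\\ \ell&\mu\end{pmatrix},\qquad D_i=\operatorname{diag}(1,\lambda_i),\qquad \lambda_i=1-p_i\quad(i=1,3).$$

The iteration is $x^+=D_1(x-Gy)$, $y^+=D_3(y+H(x^+-x))$, where

$$G=\alpha\sum_{j=0}^{n_g-1}(I-\alpha H)^j=\begin{pmatrix}t&-b\\-b&t\end{pmatrix}.$$

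The eigenvalues of $H$ are $1$ and $2\mu-1<0$. The corresponding eigenvalues $t_1=t-b$ and $t_2=t+b$ of $G$ satisfy $0\le t_1\le\tau\le t_2$. In particular, $b\ge0$.

For $s>0$, put $\zeta=\lambda_1s/(s+p_1)\in(0,1)$. Eliminating $x$ shows that $1+s$ is an eigenvalue of the iteration if

$$\psi(s):=\det\big(\operatorname{diag}(s,s+p_3)+D_3H\operatorname{diag}(1,\zeta)G\big)=0.$$

Expanding the determinant gives

$$\psi(s)=s(s+p_3)+(s+p_3)(\mu t-\ell\zeta b)+\lambda_3s(\mu\zeta t-\ell b)-\lambda_3\zeta(1-2\mu)t_1t_2.$$

This tends to $+\infty$ as $s\to\infty$. To reach a contradiction, it suffices to show that $\psi(s)<0$ at $s=2\mu t$. Since $\lambda_1,\lambda_3,\ell,1-2\mu\ge1/2$, at this point

$$\frac{s+p_1}s\,\psi(s)\le2(s+p_1)(s+p_3)-\frac b4(2s+p_1+p_3)-\frac{t_1t_2}8. \tag{18}$$

If $b\ge8(s+p_-)$, the second term on the right outweighs the first, and we are done.

Otherwise, $b<16\mu(t_1+b)+8p_-$. As $\mu\le1/32$, this gives $b<t_1+16p_-$. Since $t_2\ge\tau\ge64p_-$,

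$$t_2=t_1+2b<3t_1+t_2/2,$$

so $t_1t_2/8>t_2^2/48$. On the other hand, $s\le2\mu t_2$ and the failure of (17) give

$$96(s+p_1)(s+p_3)\le96P+192\mu(p_1+p_3)t_2+384\mu^2t_2^2\le\Big(\frac{96}{4096}+\frac12+\frac38\Big)t_2^2<t_2^2.$$

The right side of (18) is again negative. This proves (17).

*Step 4: conclusion.* Step 1 gives $1-\rho_*\le\min\{\tau/\kappa,p_-\}$. Moreover,

$$\min\{p_-,\ 768p_+/\kappa^2\}\le\sqrt{768P}/\kappa.$$

Thus (17) implies $1-\rho_*\le64\sqrt P/\kappa$. Steps 1 and 2 give $1-\rho_*\le4Q/\kappa$ for odd $n_c$, and $1-\rho_*\le4/(\nu\kappa)$ for $n_g>1$. For even $n_c$ we have $\sqrt P\le2Q$. In every case, $1-\rho_*\le128/\Gamma$. ∎

The next result identifies the leading constant in the step size threshold.

**Theorem 9.** Suppose $W_1^{n_c},\dots,W_4^{n_c}$ have a common eigenvector $\xi\in\mathbb C^n$ with $|\xi_j|=1$ for all $j$ and $\sum_j\xi_j=0$. Suppose the corresponding eigenvalues $\lambda_1,\dots,\lambda_4$ are nonnegative. If

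$$\alpha^2L^2\big((n_g-1)\lambda_1+\lambda_2\big)\big((n_g-1)\lambda_3+\lambda_4\big)>(1-\lambda_1)(1-\lambda_3),$$

then $\rho_*(\alpha)>1$ for all sufficiently small $\mu>0$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $H_jx=\mu x+(L-\mu)\xi_j\operatorname{conj}(x)$. This is a symmetric real-linear map with eigenvalues $L$ and $2\mu-L$. The average of the $H_j$ is $\mu I$.

The real span of $1_n$ and $\xi$ is invariant. Write $\mathbf x=x^{(0)}1_n+x^{(1)}\xi$, and similarly for $\mathbf y$. Admissibility means $y^{(0)}=\mu x^{(0)}+(L-\mu)x^{(1)}$. The iteration therefore acts on $(x^{(0)},x^{(1)},y^{(1)})$ by a matrix that is continuous in $\mu$.

At $\mu=0$, the pair $(Lx^{(1)},-y^{(1)})$ evolves on its own. With $a=\alpha L$, its iteration matrix satisfies, entrywise,

$$\begin{pmatrix}\lambda_1&a\lambda_2\\a\lambda_4&\lambda_3\end{pmatrix}\begin{pmatrix}1&a\\a&1\end{pmatrix}^{n_g-1}\ge\begin{pmatrix}\lambda_1&a((n_g-1)\lambda_1+\lambda_2)\\a((n_g-1)\lambda_3+\lambda_4)&\lambda_3\end{pmatrix}.$$

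By hypothesis, the characteristic polynomial of the right side is negative at $1$. The spectral radius is monotone on nonnegative matrices, so that of the left side exceeds $1$. By continuity, the full iteration has spectral radius above $1$ for small $\mu>0$. ∎

Let $\tau_*$ be the supremum of all $t$ such that, whenever $0<\alpha n_gL<t$, GTA converges from every initial point on every problem satisfying Assumption 1, for any $\mu$.

**Corollary 10.** Suppose $q_1=q_3=1/2$, $W_2\in\{I,W_1\}$ and $W_4\in\{I,W_3\}$. Suppose there is a vector $\xi$ as in Theorem 9 with $\lambda_1=1-p_1$ and $\lambda_3=1-p_3$. Then, uniformly in $n$, $n_c$ and $n_g$,

$$\tau_*=\big(1+O(p_1+p_3)\big)\sqrt{p_1p_3}.$$

*Proof.* Since $\lambda_2\ge\lambda_1$ and $\lambda_4\ge\lambda_3$, Theorem 9 gives $\tau_*\le\sqrt{P/((1-p_1)(1-p_3))}$.

For the other direction, let $s=p_1+p_3$. We show that $\tau_*\ge(1-841s)\sqrt P$, and may assume $s<1/841$. Let $0<\tau\le(1-841s)\sqrt P$. Then $\tau\le s/2$ and $\theta\le\tau/\sqrt P$, so (7) holds with $\varepsilon=840s$. Since $\nu\le1$, the first two conditions in (15) hold. The left side of the third is at most

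$$\tau+\frac{\tau^2}{p_3}+\frac{18\tau^2}{p_1}+\frac{18\tau^3}P\le19\tau+p_1+18p_3\le28s=\frac\varepsilon{30}.$$

Theorem 6 gives convergence. ∎

## 4 Examples

### 4.1 Networks with prescribed $\beta_1$ and $\beta_3$

Suppose that only $g_i=1-\beta_i^{n_c}\le1/2$ is specified for $i=1,3$. Corollary 7 and Theorem 8 give the following worst-case numbers of iterations per digit, asymptotically in the accuracy, under the best constant step size.

| Setting | Complexity |
|---|---|
| $n_c$ odd | $\Theta\big(\kappa/(g_1g_3)\big)$ |
| $n_c$ even, and either $n_g=1$ or $W_4\in\{I,W_3\}$ | $\Theta\big(\kappa/\sqrt{g_1g_3}+1/g_1+1/g_3\big)$ |
| $n_c$ even, $n_g>1$, $W_4$ arbitrary | $\Theta\big(\kappa/\sqrt{g_1g_3}+1/g_1+\kappa/g_3\big)$ |

The product of gaps in (1) is thus needed only because of negative eigenvalues, which an even number of communication steps removes. The last row shows that local steps can worsen the order of the complexity when $W_4$ is poorly matched to $W_3$.

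### 4.2 Cyclic networks

Let $\mathcal L$ be the Laplacian of a cycle, and let $W_i=I-a_i\mathcal L$ with $0<a_i\le1/4$ for $i=1,3$. These matrices are positive semidefinite. The first Fourier vector has entries of modulus one and belongs to the largest nontrivial eigenvalue of each. For $W_2\in\{I,W_1\}$ and $W_4\in\{I,W_3\}$, Corollary 10 therefore applies whenever $\beta_1^{n_c},\beta_3^{n_c}\ge1/2$.

Consider DIGing on such a cycle with $n_c=n_g=1$ and $\beta=0.992$, the value for the cycle in the experiments of [1]. Theorems 5 and 9 give

$$0.00796\le\tau_*\le0.008.$$

At $\kappa=10^4$, the condition for DIGing in [1, Section 3.1] permits $\alpha L$ only up to about $2.8\times10^{-5}$.

## 5 Final Remarks

Up to absolute constants, the worst-case rate of GTA is determined by $\kappa$ and the five network parameters $p_1,p_3,q_1,q_3,\nu$. Its order is the same for every $n_g\ge2$ and is never better than for $n_g=1$.

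The lower bounds concern GTA with a constant step size, and they do not restrict accelerated methods. The examples that force the terms $1/\sqrt{p_1p_3}$ and $\nu$ use nonconvex local functions, as the assumptions of [1] allow. We have not determined the sharp rate for four different matrices when every $f_i$ is convex.
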